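\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\operatorname{ind}}

\title{Instance-Optimal Individual Fairness in Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dendrogram whose merge heights dominate a metric is $\alpha$-fair to a point if it stretches none of that point's distances by more than a factor $\alpha$. Fairness to all $n$ points can force $\alpha=n-1$, so we ask for fairness to as many as the data allow. We give a deterministic polynomial time algorithm that is $16\alpha$-fair to \emph{at least as many} individuals as any dendrogram treats $\alpha$-fairly. More generally, for each fixed rational $\theta>0$, a linear program relaxes all distributions over dendrograms, and rounding it turns each individual's probability $p$ of fair treatment into at least $p^\theta$, at slack $4(1+1/\theta)(1+\theta)^{1/\theta}\alpha$. The limiting factor $4$ is sharp: below it, serving any fixed power of the optimal fraction is NP-hard. We deduce an instance-optimal metric Ramsey theorem. If deleting $t$ points from a metric leaves ultrametric distortion $D$, we find at most $t$ points whose deletion leaves distortion at most $16(D+1)$.
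\end{abstract}

\section{Introduction}

A hierarchical clustering summarizes a metric by a dendrogram, and the height at which two points are joined becomes their distance in the summary. When two similar people are joined only near the root, almost every level of the hierarchy treats them as different. Individual fairness \cite{dwork} asks that this not happen.

Maity and Das \cite{md} formalized this requirement. They seek an ultrametric $u\ge d$ with $u(x,y)\le\alpha d(x,y)+\beta$ whenever $y$ is among the $k$ nearest neighbors of $x$, and they study the least slack $\alpha$ that serves everyone. This quantity is fragile. One chain of close points between two distant groups makes it large, and it can equal $n-1$ (Section~\ref{sec:prescribed}). Maity and Das themselves attribute the growth of the slack in their experiments to rare local configurations. At a meaningful slack, therefore, some individuals may have to be left out. The question is how few, and whether the risk can be shared.

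Metric Ramsey theory answers this question in the worst case: slack $\alpha$ can always be given to $n^{1-O(1/\alpha)}$ points, and in general to no more \cite{blmn,mn}. This does not tell us how to serve $99\%$ of a data set on which doing so is possible. For that we need an algorithm that competes with the best dendrogram for the given input. The difficulty is that a point is served only if it is treated well at every scale. An optimal solution can sacrifice the same few points at all scales, whereas an algorithm that treats the scales separately pays again at each one.

We show that, after a constant factor increase in slack, nothing need be lost in the count (Theorem~\ref{thm:main}). The idea is to give a linear program a variable $q_j(x)$ for the probability that \emph{some} fairly treated individual lies within distance about $2^j$ of $x$. We round scale $j$ so that $x$ survives it with probability at least $q_{j-1}(x)/q_j(x)$. The scales are rounded independently, but these ratios telescope. Their product is at least $q_0(x)$, the probability that $x$ itself is treated fairly.

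Our contributions are the following.
\begin{itemize}
\item \textbf{Optimal coverage.} We compute a dendrogram that is $(16\alpha,2\beta)$-fair to at least as many individuals as any dendrogram treats $(\alpha,\beta)$-fairly (Corollary~\ref{cor:coverage}). The result allows weights, and its randomized form holds individual by individual.
\item \textbf{A sharp threshold.} With slack $(4+\varepsilon)\alpha$ we serve a constant power of the optimal fraction. With slack $(4-\varepsilon)\alpha$ this is NP-hard. If an individual counts as served once only its $k$ nearest neighbors are respected, it is NP-hard at every constant factor (Theorem~\ref{thm:hard}).
\item \textbf{An instance-optimal metric Ramsey theorem.} We find a subset of ultrametric distortion at most $16(D+1)$ that is at least as large as every subset of distortion $D$. The same argument strengthens the Mendel--Naor theorem, replacing the number of points by the number of nearly ultrametric pieces that cover the space (Corollary~\ref{cor:ramsey}).
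\end{itemize}
Section~\ref{sec:theory} develops the relaxation and states the results. Section~\ref{sec:alg} gives the algorithm, and Appendix~\ref{app:hard} gives the hardness proof.

\section{Related Work}

\paragraph{Individual fairness and clustering.}
The Lipschitz view of fairness, with its task specific similarity metric, is due to Dwork et al.\ \cite{dwork}. Its form for dendrograms is due to Maity and Das \cite{md}. Giving each individual a guaranteed probability of not being an outlier follows the lottery model of Harris et al.\ \cite{hpst} for center problems.

\paragraph{Metric Ramsey theory and embeddings with outliers.}
Bartal et al.\ \cite{blmn}, Mendel and Naor \cite{mn}, and Naor and Tao \cite{nt} bound the largest nearly ultrametric subset in terms of $n$. Sidiropoulos, Wang and Wang \cite{sww} introduced the problem of minimizing the number of outliers for a given input. For isometric embedding into ultrametrics they gave a $3$-approximation, which Fan \cite{fan} improved to $5/2$. They also treated additive error, and they proposed multiplicative distortion as a further direction. For multiplicative distortion, Chawla, Filtser, Sheridan and Trachtenberg \cite{cfst}, building on \cite{cs}, compete with $t$ outliers and distortion $c$ by deleting $O(\varepsilon^{-1}t\log t)$ points and incurring distortion $(32+\varepsilon)c$. Their benchmark and output are random ultrametrics, with stretch measured in expectation. We measure every stretch in a single ultrametric, and we delete no additional points. We know of no earlier guarantee of this kind.

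\paragraph{Relative guarantees through labeling.}
The closest work in technique is that of Krauthgamer and Roughgarden \cite{kr}. They approximate optimal decompositions at a single scale, including padded ones, using labeling programs and the rounding of Kleinberg and Tardos \cite{kt}. Munagala, Sankar and Taylor \cite{mst} use labeling to approximate the optimal expected stretch into ultrametrics, a quantity that can be written, up to a constant, as a sum over scales. Our treatment of one level follows \cite{kt,kr}. Multiplicative telescoping comes from \cite{mn}, and its use with randomly shifted radii from \cite{nt}; in both, the quantity that telescopes is the size of a ball. The new step is to telescope the probability that a ball meets an unknown optimal solution, and to couple the levels of a linear program through these probabilities.

\section{Problem Setup}

Let $(V,d)$ be a metric space with $n\ge2$ points, and let $\alpha\ge1$ and $\beta\ge0$. Numerical inputs are rational. Diameters always refer to $d$.

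\begin{definition}[Dendrogram]
An \emph{ultrametric} is a symmetric function $u:V\times V\to\mathbb R_{\ge0}$ with $u(x,x)=0$ and $u(x,y)\le\max\{u(x,z),u(z,y)\}$. By a \emph{dendrogram} we mean an ultrametric with $u\ge d$.
\end{definition}

Similarity is measured by a second metric $\rho$ on $V$, which may take the value $\infty$. Unless stated otherwise it is arbitrary. We write $B(x,r)=\{y:\rho(x,y)\le r\}$.

\begin{definition}[Fair Treatment]
A dendrogram $u$ is \emph{$(\alpha,\beta)$-fair to $x$} if
\[
u(x,y)\le\alpha\rho(x,y)+\beta\qquad\text{for all }y\in V.
\]
The set of such $x$ is $F(u;\alpha,\beta)$. When $\beta=0$ we say \emph{$\alpha$-fair}.
\end{definition}

The basic case is $\rho=d$. The model of \cite{md} corresponds to another choice. Let $N_k(x)$ be the $k$ nearest neighbors of $x$ under $d$, and call $u$ \emph{locally $(\alpha,\beta)$-fair to $x$} if $u(x,y)\le\alpha d(x,y)+\beta$ for all $y\in N_k(x)$. Let $\rho_k$ be the shortest path metric of the graph with edges $\{x,y\}$, $y\in N_k(x)$, of length $d(x,y)$. Then $\rho_k\ge d$, with equality on edges, so for each individual
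\[
\text{fair for }d\ \Longrightarrow\ \text{fair for }\rho_k\ \Longrightarrow\ \text{locally fair}.
\]
If $u$ is locally fair to everyone, the ultrametric inequality along a shortest path shows that it is fair to everyone for $\rho_k$. Thus the feasible ultrametrics of \cite{md} are exactly those with $F(u;\alpha,\beta)=V$ for $\rho=\rho_k$. The two notions can differ once some individuals are left out.

\begin{definition}[Coverage and Lotteries]
For weights $w\ge0$ with $w(V)=1$, the \emph{optimal coverage} is
\[
\OPT=\max_u\, w\big(F(u;\alpha,\beta)\big).
\]
A \emph{lottery} is a distribution over dendrograms. Its \emph{$(\alpha,\beta)$-profile} is the vector $p(x)=\Pr[x\in F(u;\alpha,\beta)]$.
\end{definition}

\begin{definition}[Nearly Ultrametric Subset]
A set $S\subseteq V$ is \emph{$D$-ultrametric} if some ultrametric $u$ on $S$ satisfies $d\le u\le Dd$ on $S\times S$.
\end{definition}

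\section{Feasibility Theory}\label{sec:theory}

\subsection{Fairness to a Prescribed Set}\label{sec:prescribed}

Once the individuals to be served are chosen, feasibility is easy. The criterion is the ultrametric sandwich test of Farach, Kannan and Warnow \cite{fkw}.

\begin{lemma}[Path Criterion]\label{lem:path}
Let $E$ be a collection of pairs of points, each with a cap $h(e)\ge0$. A dendrogram with $u(e)\le h(e)$ for all $e\in E$ exists if and only if every path in $(V,E)$ between distinct points $x,y$ has largest cap at least $d(x,y)$.
\end{lemma}

\begin{proof}
Along any such path, $d(x,y)\le u(x,y)\le\max_e u(e)\le\max_e h(e)$. Conversely, for $x\ne y$ let $u(x,y)$ be the least possible largest cap of an $x$--$y$ path ($\infty$ if there is none), truncated at the diameter of $V$. Concatenating paths gives the ultrametric inequality. The caps hold by construction, and $u\ge d$ by hypothesis.
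\end{proof}

This $u$ can be read off a minimum spanning forest in $O(n^2)$ time. In particular, the feasibility problem whose complexity is left open in \cite{md} is polynomial.

The criterion also shows that the points $1,\dots,n$ on a line, with $k=2$ and $\beta=0$, need slack $n-1$. So the $O(\log n)$ bound stated in \cite[Theorem~3]{md} does not hold; the embedding theorem \cite{frt} bounds stretch only in expectation. The lower bound in \cite[Theorem~1]{md} also fails as stated: three points with distances $1,2,2$ and $k=2$ have heterogeneity ratio $2$, yet $u=d$ has slack $1$. We use neither statement.

\begin{lemma}[Fair Sets and Ultrametric Subsets]\label{lem:subset}
Let $\rho=d$ and $S\subseteq V$.
\begin{enumerate}
\item[(a)] If $S$ is $D$-ultrametric, some dendrogram on $V$ is $(2D+2)$-fair to all of $S$.
\item[(b)] If some dendrogram is $\alpha$-fair to all of $S$, and every two points of $S$ have a midpoint in $V$, then $S$ is $(\alpha/2)$-ultrametric.
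\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is a form of \cite[Lemma~4.1]{mn}. Give each pair $e$ meeting $S$ the cap $(2D+2)d(e)$, and consider a path of such pairs whose largest length is $r$. Successive points of $S$ on the path are within $2r$. By the ultrametric inequality on $S$, the first and last of them are within $2Dr$. The ends of the path are therefore within $(2D+2)r$, and Lemma~\ref{lem:path} applies.

(b) If $d(x,z)=d(y,z)=d(x,y)/2$, then $u(x,y)\le\max\{u(x,z),u(y,z)\}\le\alpha d(x,y)/2$.
\end{proof}

\subsection{A Necessary Condition Across Scales}

We now turn to choosing whom to serve. Fix $\theta=a/b$, where $a,b$ are positive integers, and put
\[
\kappa=\kappa(\theta)=4\Big(1+\frac1\theta\Big)(1+\theta)^{1/\theta}.
\]
The function $\kappa$ decreases to $4$. It satisfies $\kappa(1)=16$ and $\kappa(1/b)\le16b$.

We may assume that $\rho$ has a finite positive value, since otherwise every dendrogram is fair to everyone. Let $r_0$ be half the least such value. For $j\in\mathbb Z$ define
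\[
r_j=r_0(1+\theta)^{j/a},\qquad
s_j=\frac{r_j-r_{j-a}}2=\frac{\theta\, r_j}{2(1+\theta)},\qquad
H_j=\alpha r_j+\beta .
\]
In the main case $a=b=1$, these are $r_j=2^jr_0$ and $s_j=r_j/4$. In general
\begin{equation}\label{eq:ratio}
2r_j=\kappa\, s_{j-b}.
\end{equation}
Let $L$ be the least integer for which $s_{L-b}$ is at least every finite value of $\rho$.

The relaxation has variables $q_j(x)$ for $0\le j\le L$ and $x\in V$, and $f_j(z,c)\ge0$ for $1\le j\le L$ and $z,c\in V$. We set $q_j=q_0$ for $j<0$. The constraints, for all $x,z,c\in V$ and $1\le j\le L$, are
\begin{align}
&0\le q_0(x)\le q_1(x)\le\dots\le q_L(x)\le1,\label{lp:mono}\\
&f_j(z,c)=0\quad\text{if }d(z,c)>H_j,\label{lp:support}\\
&\sum_{c\in V}\ \min_{z\in B(x,s_j)}f_j(z,c)\ \ge\ q_{j-a}(x),\label{lp:min}\\
&\sum_{c\in V}\ \max_{z\in B(x,s_j)}f_j(z,c)\ \le\ q_j(x).\label{lp:max}
\end{align}
With an auxiliary variable for each minimum and maximum, this is a linear program with $O(Ln^2)$ variables and $O(Ln^3)$ constraints. Let $Q\subseteq[0,1]^V$ be the polytope of feasible vectors $q_0$.

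\begin{lemma}[Relaxation]\label{lem:relax}
The $(\alpha,\beta)$-profile of every lottery lies in $Q$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat one dendrogram $u$. Let $S=F(u;\alpha,\beta)$, with $\rho(x,\emptyset)=\infty$. The relation $u(x,y)\le H_j$ is an equivalence relation. Choose a representative in each class, and let $c_j(z)$ represent the class of $z$. By fairness,
\begin{equation}\label{eq:label}
y\in S\ \text{ and }\ \rho(y,z)\le r_j\quad\Longrightarrow\quad c_j(z)=c_j(y).
\end{equation}
Define
\[
q_j(x)=\mathbf 1\big[\rho(x,S)\le r_j\big],\qquad
f_j(z,c)=\mathbf 1\big[\rho(z,S)\le r_j-s_j\ \text{ and }\ c=c_j(z)\big].
\]
For $j\le0$ this gives $q_j=\mathbf 1_S$, in agreement with our convention. Constraint \eqref{lp:mono} is clear, and \eqref{lp:support} follows from $d\le u$.

For \eqref{lp:min}, suppose $q_{j-a}(x)=1$, and take $y\in S$ with $\rho(x,y)\le r_{j-a}$. Every $z\in B(x,s_j)$ has $\rho(y,z)\le r_{j-a}+s_j=r_j-s_j$. By \eqref{eq:label}, $f_j(z,c_j(y))=1$ for all these $z$.

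For \eqref{lp:max}, suppose $f_j(z,c)=1$ for some $z\in B(x,s_j)$, and take $y\in S$ with $\rho(y,z)\le r_j-s_j$. Then $\rho(y,x)\le r_j$, so $q_j(x)=1$. Applying \eqref{eq:label} to both $z$ and $x$ gives $c=c_j(y)=c_j(x)$. Hence at most one label contributes to the sum, and one does so only if $q_j(x)=1$.
\end{proof}

These constraints hold even when $x\notin S$. An unserved point has a consistently labeled neighborhood at every scale at which some served point is nearby.

\subsection{A Constructive Converse}

Our main theorem says that, up to a constant factor in the slack, this necessary condition is also sufficient.

\begin{theorem}[Instance-Optimal Fairness]\label{thm:main}
Fix a rational $\theta>0$. Let $p$ be a rational point of $Q$, for example the $(\alpha,\beta)$-profile of a lottery.
\begin{enumerate}
\item[(a)] In expected polynomial time one can sample a dendrogram $u$ such that
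\[
\Pr\big[x\in F(u;\kappa\alpha,2\beta)\big]\ \ge\ p(x)^\theta\qquad\text{for every }x\in V.
\]
\item[(b)] Given weights $w$, in deterministic polynomial time one can compute a dendrogram $u$ with
\[
w\big(F(u;\kappa\alpha,2\beta)\big)\ \ge\ \sum_{x}w(x)\,p(x)^\theta .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:alg}. Because we can optimize over $Q$, we need no knowledge of the lottery with which we compete.

\begin{corollary}[Optimal Coverage]\label{cor:coverage}
The following can be found in polynomial time.
\begin{enumerate}
\item[(a)] A dendrogram that is $(16\alpha,2\beta)$-fair to weight at least $\OPT$.
\item[(b)] For fixed $\varepsilon\in(0,1)$, a dendrogram that is $((4+\varepsilon)\alpha,2\beta)$-fair to weight at least $\OPT^\theta$, where $\theta=O(\varepsilon^{-1}\log(2/\varepsilon))$. The unserved weight is at most $\theta(1-\OPT)$.
\item[(c)] A sampler for a lottery whose $(16\alpha,2\beta)$-profile has minimum entry at least that of the $(\alpha,\beta)$-profile of every lottery.
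\end{enumerate}
\end{corollary}

\begin{proof}
Maximize $\sum_xw(x)p(x)$ over $Q$. By Lemma~\ref{lem:relax}, the value is at least $\OPT$. For $\theta\ge1$, convexity gives
\[
\sum_xw(x)p(x)^\theta\ \ge\ \OPT^\theta\ \ge\ 1-\theta(1-\OPT).
\]
Apply Theorem~\ref{thm:main}(b), with $\theta=1$ for (a) and with the least integer $\theta$ satisfying $\kappa(\theta)\le4+\varepsilon$ for (b). For (c), take $\theta=1$, maximize $\min_xp(x)$, and apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{corollary}[Instance-Optimal Metric Ramsey Theorem]\label{cor:ramsey}
Let $D\ge1$.
\begin{enumerate}
\item[(a)] Let $R$ be the largest weight of a $D$-ultrametric subset of $V$. In deterministic polynomial time one can find a $16(D+1)$-ultrametric subset of weight at least $R$. More generally, for fixed rational $\theta\ge1$ one can find a $\kappa(\theta)(D+1)$-ultrametric subset of weight at least $R^\theta$.
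\item[(b)] If $V$ is a union of $K$ sets that are each $D$-ultrametric, then for every integer $b\ge1$ it has a $16b(D+1)$-ultrametric subset of size at least $n/K^{1/b}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Embed $V$ isometrically in $\ell_\infty^n$ by $x\mapsto(d(x,v))_{v\in V}$. Add the midpoints of all pairs, giving new points weight zero. On this larger space take $\rho=d$, $\alpha=2D+2$ and $\beta=0$. By Lemma~\ref{lem:subset}(a), each $D$-ultrametric subset of $V$ is treated $\alpha$-fairly by some dendrogram. By Lemma~\ref{lem:subset}(b), each set $V\cap F(u;\kappa\alpha,0)$ is $\kappa(D+1)$-ultrametric.

Part (a) now follows as in Corollary~\ref{cor:coverage}. For (b), choose uniformly among $K$ dendrograms, one for each set. The profile of this lottery is at least $1/K$ on $V$. Apply Theorem~\ref{thm:main}(b) with $\theta=1/b$ and uniform weights on $V$.
\end{proof}

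Covering $V$ by singletons in (b) gives $n^{1-1/b}$ points at distortion $O(b)$, which is the theorem of Mendel and Naor \cite{mn}. By \cite{blmn}, the linear dependence on $b$ is necessary already in that case.

\subsection{A Sharp Threshold}

The limit $4$ of $\kappa$ is a barrier for all polynomial time algorithms unless $\mathrm P=\mathrm{NP}$. In this subsection $\rho=d$, $\beta=0$, and weights are uniform.

\begin{theorem}[Hardness Below Four]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Fix an integer $\alpha\ge4$ and $0<\varepsilon<1/(4\alpha)$. Given $(V,d)$ and $k$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: there are at least $n^{1-\varepsilon}$ points to which some dendrogram is $\alpha$-fair, and to which some dendrogram is locally $2$-fair.
\item[] \textsc{No}: for every $\alpha'<4\alpha-8$, no dendrogram is even locally $\alpha'$-fair to more than $n^{1-1/(4\alpha)}$ points.
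\end{itemize}
\item[(b)] Fix an integer $D\ge1$ and $0<\varepsilon<1/(8D)$. It is NP-hard to distinguish metrics that have a $D$-ultrametric subset of size at least $n^{1-\varepsilon}$ from metrics in which every $D'$-ultrametric subset with $D'<4D$ has size at most $n^{1-1/(4D)+\varepsilon}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It puts a metric on $m$-tuples of vertices of a graph. An independent set yields many tuples with all distances in $[4,m]$. If there is no large independent set, every large set of tuples contains a chain with links of length $2$ and ends at distance $2m$.

To see the threshold, fix $\gamma<4$ and any $\theta\ge1$. Choose $\alpha$ with $\gamma\alpha<4\alpha-8$, and then $\varepsilon<1/(4\alpha\theta)$. An algorithm that is $\gamma\alpha$-fair to an $\OPT^\theta$ fraction would separate the two cases of (a). For every $\gamma>4$, Corollary~\ref{cor:coverage}(b) provides such an algorithm for some $\theta$.

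Since the local slack in the \textsc{Yes} case is $2$ regardless of $\alpha$, no constant $\gamma$ works for the number of \emph{locally} fair individuals. This is why we pass from nearest neighbor lists to the metric $\rho_k$.

\section{Telescoping Rounding}\label{sec:alg}

We now prove Theorem~\ref{thm:main}. By linear programming, extend $p$ to a feasible solution $(q,f)$ with $q_0=p$. Constraints \eqref{lp:mono} and \eqref{lp:max} give $f_j\le1$. For nonempty $A\subseteq V$, define
\[
\mu_j(A)=\sum_{c\in V}\operatorname{length}\big\{\xi\in(0,1]:\ \{z:f_j(z,c)\ge\xi\}=A\big\}.
\]
The measure $\mu_j$ is supported on at most $n^2$ sets. By \eqref{lp:support}, each has diameter at most $2H_j$. For every nonempty $B\subseteq V$,
\begin{equation}\label{eq:mu}
\mu_j\{A:A\supseteq B\}=\sum_c\min_{z\in B}f_j(z,c),\qquad
\mu_j\{A:A\cap B\ne\emptyset\}=\sum_c\max_{z\in B}f_j(z,c).
\end{equation}

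\begin{algorithm}[ht]
\caption{\textsc{TelescopingRounding}}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE Metric space $(V,d)$, measures $\mu_1,\dots,\mu_L$, integer $b$
\ENSURE A dendrogram $u$
\STATE Draw $\tau$ uniformly from $\{0,\dots,b-1\}$; let $J_\tau=\{1\le j\le L:j\equiv\tau\pmod b\}$
\FOR{each $j\in J_\tau$, independently}
 \STATE $U\gets V$, \ $P_j\gets\emptyset$
 \WHILE{some set in the support of $\mu_j$ meets $U$}
  \STATE Among the sets meeting $U$, draw $A$ with probability proportional to $\mu_j(A)$
  \STATE Add the cluster $A\cap U$ to $P_j$; \ $U\gets U\setminus A$
 \ENDWHILE
 \STATE Add the points of $U$ to $P_j$ as singletons
\ENDFOR
\STATE For $j\in J_\tau$, let $P'_j$ be the common refinement of the $P_i$ with $i\in J_\tau$, $i\ge j$
\STATE Let $\mathcal L$ consist of $V$, all singletons, and all clusters of the $P'_j$
\RETURN $u(x,y)=$ the diameter of the smallest member of $\mathcal L$ containing $x$ and $y$
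\end{algorithmic}
\end{algorithm}

The family $\mathcal L$ in Algorithm~\ref{alg:round} is laminar, so the output is an ultrametric, and it dominates $d$. Say that $x$ \emph{survives level $j$} if some set drawn at that level meets $B(x,s_j)$ and the first such set contains it. In that case the ball lies in one cluster of $P_j$. Call $x$ a \emph{survivor} if it survives every level in $J_\tau$.

\begin{lemma}[Survivors Are Treated Fairly]\label{lem:fair}
The output is $(\kappa\alpha,2\beta)$-fair to every survivor.
\end{lemma}

\begin{proof}
Let $x$ be a survivor and let $0<\rho(x,y)<\infty$. Take the integer $j\equiv\tau\pmod b$ with
\[
s_{j-b}<\rho(x,y)\le s_j.
\]
Since $s_0<\rho(x,y)\le s_{L-b}$, we have $1\le j\le L$. For each $i\in J_\tau$ with $i\ge j$, the point $y$ lies in $B(x,s_i)$, and hence in the cluster of $x$ in $P_i$. So $x$ and $y$ share a cluster of $P'_j$, which has diameter at most $2H_j$. By \eqref{eq:ratio},
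\[
u(x,y)\le2\alpha r_j+2\beta=\kappa\alpha s_{j-b}+2\beta\le\kappa\alpha\rho(x,y)+2\beta.\qedhere
\]
\end{proof}

\begin{lemma}[Survival Probability]\label{lem:survive}
Each $x$ is a survivor with probability at least $q_0(x)^\theta$.
\end{lemma}

\begin{proof}
Fix a level $j$ that is rounded, and let $B=B(x,s_j)$. Until a drawn set meets $B$, we have $B\subseteq U$, so all sets meeting $B$ are eligible. If they have positive total measure, the loop cannot end before one is drawn, and the first one drawn is distributed as $\mu_j$ conditioned on meeting $B$. Thus $x$ survives level $j$ with probability exactly
\[
\pi_j(x)=\frac{\mu_j\{A:A\supseteq B\}}{\mu_j\{A:A\cap B\ne\emptyset\}},
\]
where $0/0=0$.

We may assume $q_0(x)>0$, so that all $q_j(x)$ are positive. By \eqref{eq:mu}, \eqref{lp:min} and \eqref{lp:max}, $\pi_j(x)\ge q_{j-a}(x)/q_j(x)$. Therefore
\[
\prod_{j=1}^L\pi_j(x)\ \ge\ \prod_{j=1}^L\frac{q_{j-a}(x)}{q_j(x)}
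\ =\ \frac{q_0(x)^a}{\prod_{j=L-a+1}^{L}q_j(x)}\ \ge\ q_0(x)^a .
\]
The sets $J_\tau$ partition $\{1,\dots,L\}$. By independence of the levels and the AM--GM inequality, $x$ is a survivor with probability
\[
\frac1b\sum_{\tau=0}^{b-1}\ \prod_{j\in J_\tau}\pi_j(x)\ \ge\ \Big(\prod_{j=1}^L\pi_j(x)\Big)^{1/b}\ \ge\ q_0(x)^{a/b}.\qedhere
\]
\end{proof}

\paragraph{Correctness and runtime.}
Lemmas~\ref{lem:fair} and \ref{lem:survive} give the probability bound in Theorem~\ref{thm:main}(a). For fixed $\theta$, we have $L=O(1+\log\Phi)$, where $\Phi$ is the ratio of the largest to the smallest finite positive value of $\rho$. Hence $L$ is polynomial in the input length. Writing down the program requires only comparisons of rationals with numbers $(1+\theta)^{j/a}$, which are decided exactly by checking signs and taking $a$-th powers. Each level makes at most $n$ draws, each from at most $n^2$ sets with rational probabilities. This proves Theorem~\ref{thm:main}(a).

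\paragraph{Derandomization.}
We apply the method of conditional expectations to the total weight of the survivors. Condition on $\tau$ and on any initial sequence of draws. By the first paragraph of the proof of Lemma~\ref{lem:survive}, the probability that $x$ is a survivor is a product with one factor for each $j\in J_\tau$. The factor is $\pi_j(x)$ if no set drawn at level $j$ has yet met $B(x,s_j)$. Otherwise it is $1$ or $0$, according to whether $x$ survived that level.

The conditional expectation can therefore be computed exactly in polynomial time. Choose $\tau$, and then each successive draw, to maximize it. The survivors then have weight at least $\sum_xw(x)p(x)^\theta$, and Lemma~\ref{lem:fair} proves Theorem~\ref{thm:main}(b). \qed

\paragraph{The clustering objective.}
Maity and Das also propose minimizing $C(u)=\sum_{x<y}d(x,y)u(x,y)$. This objective can be approximated at the same time.

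\begin{proposition}[Cost]\label{prop:cost}
From any dendrogram $u$ one can compute, in polynomial time, a dendrogram $u'\le3u$ such that $C(u')\le12\,C(v)$ for every dendrogram $v$.
\end{proposition}

\begin{proof}
Let $o$ minimize $\sum_xd(o,x)^2$. Give every pair $e$ the cap $3u(e)$, and add a \emph{spoke} $\{o,x\}$ with cap $6d(o,x)$ for each $x\ne o$. Consider a path whose largest cap is $3t$. If it has no spoke, its ends are within distance $t$. Otherwise each end is within $t$ of an endpoint of a spoke on the path, and hence within $3t/2$ of $o$. So Lemma~\ref{lem:path} gives a dendrogram $u'\le3u$ with $u'(x,y)\le6\max\{d(o,x),d(o,y)\}$.

Let $\Sigma=\sum_{x,y}d(x,y)^2$, summed over ordered pairs. By Cauchy--Schwarz and the choice of $o$,
\[
C(u')\le6\sum_{x,y}d(x,y)\,d(o,x)\le6\Big(\Sigma\cdot n\sum_xd(o,x)^2\Big)^{1/2}\le6\Sigma .
\]
Every dendrogram $v$ has $C(v)\ge\Sigma/2$.
\end{proof}

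Combined with Corollary~\ref{cor:coverage}(a), this gives one dendrogram that is $(48\alpha,6\beta)$-fair to weight at least $\OPT$ and whose cost is within a factor $12$ of the cheapest dendrogram, fair or not.

\section{Conclusion and Future Work}

The largest group that a dendrogram can treat fairly is hard to approximate within a polynomial factor. Yet it can be matched in full once the slack is multiplied by $16$, and the factor at which a fixed power of the optimal fraction becomes attainable is exactly $4$.

Three questions remain. First, the least factor at which full coverage is possible in polynomial time lies in $[4,16]$ unless $\mathrm P=\mathrm{NP}$, and we have not determined it. Second, our hardness result for local fairness lets $k$ grow with $n$, which leaves the case of bounded $k$ open. Third, use on large data sets would require a faster way to solve the relaxation.

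\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Write $\ind(G)$ for the independence number of a simple graph $G$ on $[N]$. We use the theorem of H{\aa}stad \cite{hastad}, as derandomized by Zuckerman \cite{zuck}: for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\ind(G)\ge N^{1-\varepsilon}$ from $\ind(G)\le N^\varepsilon$. We may assume that $N$ exceeds any given constant.

\paragraph{The metric on tuples.}
Fix an integer $m\ge4$ and let $X=[N]^m$. Join distinct $x,y\in X$ by
\begin{itemize}
\item a \emph{step in direction $i$}, of length $2$, if they differ only in coordinate $i$ and $x_iy_i\in E(G)$;
\item a \emph{jump}, of length $m$, if $x_iy_i\notin E(G)$ for every $i$.
\end{itemize}
Let $d$ be the shortest path metric of this graph, truncated at $2m$.

If $I$ is independent in $G$, any two distinct points of $I^m$ are joined by a jump and not by a step. Hence
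\begin{equation}\label{eq:yes}
4\le d(x,y)\le m\qquad\text{for distinct }x,y\in I^m .
\end{equation}

\begin{lemma}[Long Chains]\label{lem:chain}
Every $T\subseteq X$ with $|T|>m\ind(G)N^{m-1}$ contains points $x^0,\dots,x^m$ such that successive points are joined by steps and $d(x^0,x^m)=2m$.
\end{lemma}

\begin{proof}
Let $T_0=T$. For $i=1,\dots,m$, let $T_i$ consist of the points of $T_{i-1}$ that have a step in direction $i$ to another point of $T_{i-1}$. On each of the $N^{m-1}$ lines in direction $i$, the $i$-th coordinates of the points of $T_{i-1}\setminus T_i$ form an independent set. Thus $|T_{i-1}\setminus T_i|\le\ind(G)N^{m-1}$, and $T_m\ne\emptyset$.

Choose $x^m\in T_m$. For $i=m,\dots,1$, choose $x^{i-1}\in T_{i-1}$ joined to $x^i$ by a step in direction $i$. Each coordinate changes exactly once, so $x^0_ix^m_i\in E(G)$ for all $i$.

Consider any route from $x^0$ to $x^m$. If it has at least two jumps, its length is at least $2m$. Suppose it has at most one. If it had no step in direction $i$, then coordinate $i$ would have to change from $x^0_i$ to $x^m_i$ in a single jump, which is not allowed. So it has at least $m$ steps, and again its length is at least $2m$.
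\end{proof}

\paragraph{Proof of (b).}
Take $m=4D$ and the space $(X,d)$, so that $n=N^m$. If $\ind(G)\ge N^{1-\varepsilon}$, let $I$ be a maximum independent set. Then $|I^m|\ge n^{1-\varepsilon}$. By \eqref{eq:yes}, the ultrametric with all nonzero distances equal to $m$ shows that $I^m$ is $D$-ultrametric.

Suppose instead that $\ind(G)\le N^\varepsilon$. If a $D'$-ultrametric set contains a chain as in Lemma~\ref{lem:chain}, then $2m\le u(x^0,x^m)\le2D'$, so $D'\ge4D$. For $D'<4D$, such a set therefore has size at most $mN^{m-1+\varepsilon}$. This is at most $n^{1-1/(4D)+\varepsilon}$ for large $N$. \qed

\paragraph{Proof of (a).}
Take $m=2\alpha-4$. Subdivide every step by a midpoint. Each $x\in X$ is then adjacent to fewer than $mN$ midpoints. Attach new leaves to $x$ by edges of length $1$ until it has exactly $mN$ neighbors at distance $1$, and call these its \emph{satellites}. Let $Z$ be the set of all satellites. The shortest path metric on $X\cup Z$, truncated at $2m$, is integer valued and agrees with $d$ on $X$.

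Put $M=mN^{m+1}$, so that $|Z|\le M$. Replace each $x\in X$ by $M$ copies at mutual distance $1$, keeping all other distances. This gives a metric space $(V,d)$ with
\[
MN^m\le n\le2MN^m,\qquad MN^m=mN^{4\alpha-7}.
\]
Set $k=mN+M-1$. The $k$ nearest neighbors of a copy of $x$ are exactly the points at distance $1$ from it, namely the other copies of $x$ and the satellites of $x$.

\emph{The \textsc{Yes} case.} Let $I$ be independent with $|I|\ge N^{1-\varepsilon}$, and let $S$ consist of all copies of points of $I^m$. Then $|S|/n\ge N^{-\varepsilon m}/2\ge n^{-\varepsilon}$ for large $N$. Consider a path of pairs that each meet $S$, and let the integer $r$ be their largest length.

Suppose $r=1$. For $x\in I^m$, let $K_x$ consist of the copies and satellites of $x$. These sets have diameter at most $2$, and they are disjoint because no step joins two points of $I^m$. Each pair of the path lies in some $K_x$, so the whole path lies in one of them. Its ends are thus within distance $2$.

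Suppose $r\ge2$. Both ends of the path are within $r$ of $S$, and $S$ has diameter at most $m$ by \eqref{eq:yes}. The ends are thus within $m+2r\le(m/2+2)r=\alpha r$.

By Lemma~\ref{lem:path}, the two cases together give a dendrogram that is $\alpha$-fair to $S$. The case $r=1$ alone gives a dendrogram that is locally $2$-fair to $S$.

\emph{The \textsc{No} case.} Let $\ind(G)\le N^\varepsilon$, let $\alpha'<4\alpha-8=2m$, and let $u$ be any dendrogram. Let $T$ be the set of $x\in X$ such that $u$ is locally $\alpha'$-fair to some copy $\tilde x$ of $x$. If $x,y\in T$ are joined by a step with midpoint $z$, then
\[
u(\tilde x,\tilde y)\le\max\{u(\tilde x,z),u(\tilde y,z)\}\le\alpha'.
\]
A chain in $T$ as in Lemma~\ref{lem:chain} would therefore give $2m\le u(\tilde x^0,\tilde x^m)\le\alpha'$, a contradiction. Hence $|T|\le mN^{m-1+\varepsilon}$. The fraction of points to which $u$ is locally $\alpha'$-fair is at most
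\[
\frac{M|T|+|Z|}{MN^m}\ \le\ 2mN^{\varepsilon-1}\ \le\ n^{-1/(4\alpha)}.
\]
The last inequality holds for large $N$, since $n\le2mN^{4\alpha-7}$ and $\varepsilon<1/(4\alpha)$. \qed

\end{document}
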